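# The Optimal Parallel Load Exponent for Joining Binary Relations of Two Sizes Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ketsman, Suciu, and Tao showed that a join of binary relations with input size $m\ge p^3$ can be computed on $p$ machines in the massively parallel computation (MPC) model with the optimal load $\tilde O(m/p^{1/\rho})$, where $\rho$ is the value of a linear program. We show that no computable formula extends their bound to relations of different sizes. Given a query graph and a rational $\sigma\in(0,1)$, with each relation limited to either $p^4$ or $p^\sigma$ tuples, it is undecidable whether the optimal worst-case load exponent equals a given rational. This holds for randomized constant-round algorithms with unrestricted messages, and for every fixed number of rounds from two upward. When more sizes are allowed, there is one graph whose exponent is not a piecewise linear function of the logarithms of the sizes. Both results follow from a new lower bound, tight in the exponent, for a family of binary joins whose load encodes arbitrary prescribed joint entropies, combined with theorems of Yashfe and Matúš on limits of entropy functions. The undecidability carries over to subgraph enumeration with two edge colors.

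## 1. Introduction

The worst-case cost of a join is usually described by a linear program. In the RAM model, the program accepts a separate size for every relation, and its value, the AGM bound, is attained by an algorithm [AGM13, NPRR18]. In the MPC model, Ketsman, Suciu, and Tao [KST22] settled joins of binary relations in terms of the *total* input size. Their bound treats a tiny lookup table like the largest relation of the query. The natural next step is a tight bound in terms of the individual sizes. This paper shows that such a bound cannot be computed, even when only two sizes occur.

### 1.1. Problem Definition

**Joins.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph without isolated vertices. Its vertices are called *attributes*. A *tuple* $\mathbf u$ over a set of attributes assigns a value to each of them, and $\mathbf u[S]$ is its restriction to $S$. A *binary join* $\mathcal Q$ on $\mathcal G$ consists of a set $R_e$ of tuples over $e$ for each $e\in\mathcal E$. Its result $\mathit{Join}(\mathcal Q)$ is the set of tuples $\mathbf u$ over $\mathcal V$ with $\mathbf u[e]\in R_e$ for all $e$.

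**Computation Model.** There are $p$ identical machines, which share random bits. The input tuples start out spread evenly, but otherwise arbitrarily, over the machines. In a round, every machine computes locally at no cost and then sends messages. A message is a non-empty sequence of words, and a word has $\Theta(\log p)$ bits and can hold a value. The *load* is the largest number of words received by a machine in a round, summed over the rounds.

At the end, every machine outputs some tuples, and the union of the outputs must be exactly $\mathit{Join}(\mathcal Q)$. Messages may be arbitrary functions of what the sender knows. Asymptotic notation refers to $p\to\infty$ with the graph fixed, and $\tilde O(\cdot)$ hides factors polylogarithmic in $p$. Logarithms are binary.

**Load Exponents.** A *size profile* is a function $c:\mathcal E\to\mathbb R_{>0}$. A join *obeys* $c$ if $|R_e|\le p^{c(e)}$ for all $e$. Call $\ell$ *achievable* if some constant-round algorithm, for all large $p$ and on every join obeying $c$, is correct and has load $O(p^\ell)$ with probability at least $1/2$. Define
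$$\mathrm{opt}(\mathcal G,c)=\inf\{\ell \mid \ell\text{ is achievable}\}.$$

### 1.2. Previous Results

When $c$ is a constant $\gamma\ge3$, the algorithm of [KST22] and the lower bound of Koutris, Beame, and Suciu [KBS16] give
$$\mathrm{opt}(\mathcal G,c)=\gamma-1/\rho,$$
where $\rho$ is the fractional edge covering number of $\mathcal G$. The exponent is therefore computable in polynomial time.

Much of the later work raises the arity and keeps a single size parameter $m$. Hu and Tao [HT24] attain the load $m/p^{1/\rho}$ on acyclic joins. They also give a cyclic join with $\rho=2$ on which tuple-based algorithms need load $\Omega(m/p^{1/3})$. Frisk, Fan, and Koutris [FFK26] achieve $\tilde O(m/p^{1/\kappa})$ on all joins and conjecture that this is optimal. Their $\kappa$ is a maximum of finitely many linear programs, and it equals $\rho$ on binary joins.

Individual sizes are understood for cartesian products (see Section 3 of [KST22]). They are also understood for one-round algorithms, under assumptions on the available statistics [BKS14, KBS16]. All of these bounds have computable exponents that are piecewise linear in $c$.

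### 1.3. Our Contributions

Our main result is that a second size makes the exponent uncomputable.

**Theorem 1.1.** *Fix a rational $\gamma\ge4$. There is no procedure that, given a graph $\mathcal G$, a rational $\sigma\in(0,1)$, a profile $c:\mathcal E\to\{\sigma,\gamma\}$, and a rational $\ell$ promised to satisfy $\mathrm{opt}(\mathcal G,c)\le\ell$, decides whether $\mathrm{opt}(\mathcal G,c)=\ell$. The same holds if the definition of $\mathrm{opt}$ limits the rounds to any fixed number that is at least two.*

Any procedure that assigns a valid rational lower bound on the exponent to every two-size join is thus off by a polynomial factor in the load on some join. The next theorem concerns a single graph. Call a function *piecewise linear* if its graph is a finite union of sets, each defined by finitely many strict or weak linear inequalities.

**Theorem 1.2.** *There is a graph $\mathcal G$ for which $c\mapsto\mathrm{opt}(\mathcal G,c)$ is not piecewise linear, even on the profiles whose largest value is $4$.*

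Both theorems rest on Theorem 3.1, which determines $\mathrm{opt}$ exactly for a family of joins. The hard inputs of this family satisfy the assumption $m\ge p^3$ of [KST22].

**Overview of Our Techniques.** Consider the path
$$A - X - Y - Y' - X' - A',$$
in which the two outer relations have $s=p^{1/3}$ tuples and the three inner relations have $m=p^4$. The attributes $X$ and $X'$ have at most $s$ useful values each. Once a value of $X$ is fixed, the rest is essentially a two-way join on $Y'$, which $p/s$ machines can compute with load about $ms/p$. Fixing $X'$ works equally well.

The usual counting argument with the AGM bound gives a lower bound of only $m/p$. Yet $ms/p$ is the right answer. If the relation on $\{Y,Y'\}$ is a sparse random graph, the part of it that one machine can learn has few edges per vertex. The machine can then do little better than to commit to one of the two ends. The three inner relations thus enforce a disjunction: *fix $X$ or fix $X'$*.

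We attach many such three-edge paths to a *core* of small relations. The attributes that an algorithm fixes must now include an end of every path, so they form a vertex cover. The load is governed by how many assignments to vertex covers are needed to account for the whole result of the core. We show that the worst case of this number can test any prescribed list of joint entropies.

The core attributes play the role of the heavy attributes of [KST22]. In that paper, a relation between two heavy attributes is merely a filter on configurations. Here these relations, although cheap to broadcast, restrict how the heavy values can be correlated, and this is the source of the undecidability.

### 1.4. An Application: Subgraph Enumeration

Let the edges of a constant-sized pattern and of a host graph be colored red or blue. The task is to report the edge set of every color-preserving copy of the pattern in the host. With a single color, the optimal load is given by $\rho$ [KST22].

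**Corollary 1.3.** *Given a red–blue pattern and rationals $\sigma\in(0,1)$ and $\ell$, it is undecidable whether $\ell$ is the optimal load exponent for enumerating the pattern in hosts with at most $p^\sigma$ red and $p^4$ blue edges.*

### 1.5. Remarks

Several ingredients come from earlier work. A three-edge path with a random middle relation is the hard instance in the output-sensitive lower bound of Hu and Yi [HY19], and random relations also drive the separation in [HT24]. The quantity $\beta$ of Section 3 is an instance of the entropic bound for disjunctive datalog rules of Abo Khamis, Ngo, and Suciu [ANS17]. Lemma 3.2 is a form of their theorem that this bound is tight, and we prove it for completeness. Encoding entropy functions in a communication problem has a precedent in network coding [CG08].

What is new is the use of the paths as disjunctions, the lower bound for their composition against unrestricted algorithms, and the encoding by binary relations of two sizes.

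## 2. Entropy Functions

Let $U$ be a finite set. A function $h:2^U\to\mathbb R$ is *entropic* if there are finitely valued random variables indexed by $U$ such that $h(S)$ is the joint entropy of those indexed by $S$. It is *almost entropic* if it is a pointwise limit of entropic functions. We write $\Gamma(U)$ for the set of almost entropic functions, and $h(S,X)$ for $h(S\cup\{X\})$.

The set $\Gamma(U)$ is a closed convex cone [ZY97]. Its members vanish on $\emptyset$, are monotone, and are submodular:
$$h(S)+h(S')\ge h(S\cup S')+h(S\cap S').$$
The restriction of an almost entropic function to the subsets of a smaller set is almost entropic.

**Adjoining an Element.** Let $h\in\Gamma(U)$, $S\subseteq U$, $t\ge0$, and $Z\notin U$. To *adjoin* $Z=\langle S,t\rangle$ is to extend $h$ by
$$h(S',Z)=h(S'\cup S)+t\qquad\text{for all } S'\subseteq U .$$
The extension is almost entropic. For $t=0$, let $Z$ be the tuple of the variables in $S$ and pass to the limit. For $t>0$, add $t$ times the entropy function in which $Z$ is a fair bit and all other variables are constant.

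We use two known theorems.

**Theorem 2.1** (Yashfe [Y25, Theorem 1])**.** *No procedure decides, given a finite set $V$ and a function $f:2^V\to\mathbb Z$, whether $f\in\Gamma(V)$.*

**Theorem 2.2** (Matúš [M07])**.** *If $|V|=4$, the cone $\Gamma(V)$ is not polyhedral.*

## 3. A Family of Binary Joins

### 3.1. Cores and Links

A *core* consists of:

- a simple graph $(\mathcal H,\mathcal E_0)$ without isolated vertices;
- a *capacity* $a(e)\in(0,1]$ for every $e\in\mathcal E_0$;
- a set of $g\ge1$ two-element subsets of $\mathcal H$, called *links*.

A *cover* is a subset of $\mathcal H$ that meets every link. Call $h\in\Gamma(\mathcal H)$ *feasible* if $h(e)\le a(e)$ for all $e\in\mathcal E_0$. Define
$$\beta=\max_{\text{feasible }h}\ \min_{\text{cover }C}h(C).$$
A feasible $h$ is at most $1$ on every single attribute, so the feasible set is compact and the maximum exists. Some cover has at most $g$ attributes, so $\beta\le g$. The function that equals $\min_e a(e)$ on all non-empty sets is feasible, so $\beta>0$.

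The *query graph* $\mathcal G$ of the core is obtained from $(\mathcal H,\mathcal E_0)$ by adding, for each link $\{X,X'\}$, a path
$$X-Y-Y'-X'$$
through two new *inner* attributes. The $3g$ added edges are *path edges*, and the tuples of their relations are *path tuples*. Edges of $\mathcal E_0$ are *core edges*.

**Theorem 3.1.** *Let $\gamma\ge4$. Give every path edge $c(e)=\gamma$ and every core edge $c(e)=a(e)/(3g)$. Then*
$$\mathrm{opt}(\mathcal G,c)=\ell^*,\qquad\text{where }\ \ell^*=\gamma-\frac1g+\frac{\beta}{3g^2}.$$
*The value is the same when the rounds are limited to any fixed number that is at least two.*

***Example.*** The path in Section 1.3 has $g=\beta=1$, so its exponent is $4-2/3$. Next, let the links form a triangle on $\mathtt A,\mathtt B,\mathtt C$, and let all capacities be $1$. If the core edges form the same triangle, then $\beta=1$. If instead each of the three attributes has just one core edge, leading to a private neighbor, then $\beta=2$. With private neighbors only, $\beta$ is always the size of a minimum vertex cover of the links. ∎

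An *$(m,s)$-instance* is a join on $\mathcal G$ with $|R_e|\le m$ on the path edges and $|R_e|\le s^{a(e)}$ on the core edges. Theorem 3.1 concerns $m=p^\gamma$ and $s=p^{1/(3g)}$. We prove its two halves (Lemmas 4.2 and 5.3) under the slightly weaker assumption
$$m=\Theta(p^\gamma),\qquad s=\Theta(p^{1/(3g)}).\tag{1}$$
Under (1), we have $m\,(s^\beta/p)^{1/g}=\Theta(p^{\ell^*})$.

### 3.2. Separated Relations

A set $T$ of tuples over $\mathcal H$ is *separated* if $\mathbf u[C]\ne\mathbf v[C]$ for all distinct $\mathbf u,\mathbf v\in T$ and every cover $C$. It is *$s$-bounded* if it has at most $s^{a(e)}$ distinct projections on each core edge $e$. If $T$ is a maximal separated subset of a set $J$, then every tuple of $J$ agrees with some tuple of $T$ on some cover.

**Lemma 3.2** (cf. [ANS17])**.**

1. *For $s>1$, every $s$-bounded separated set has at most $s^\beta$ tuples.*
2. *For every $\epsilon>0$ and all sufficiently large $s$, some $s$-bounded separated set has at least $s^{\beta-\epsilon}$ tuples.*

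*Proof.* (1) Let $T\neq\emptyset$ be such a set, and let $H$ be the entropy function of a uniformly random tuple of $T$. Then $H(e)\le a(e)\log s$ for every core edge, and $H(C)=\log|T|$ for every cover. Hence $H/\log s$ is feasible, and $\log|T|\le\beta\log s$.

(2) Let $h$ attain $\beta$, put $a_0=\min_e a(e)$, and fix $\delta\in(0,\beta/2)$. Choose random variables whose entropy function is within $\delta$ of $h$ on every set. Draw
$$t=\left\lfloor\frac{\log s}{1+2\delta/a_0}\right\rfloor$$
independent samples, and regard them as one random tuple $\mathbf w$ over $\mathcal H$ whose values are sequences of length $t$. Call $\mathbf u$ *typical* if, for all $S\subseteq\mathcal H$,
$$2^{-t(h(S)+2\delta)}\le\Pr\big[\mathbf w[S]=\mathbf u[S]\big]\le2^{-t(h(S)-2\delta)}.$$
By the weak law of large numbers, $\mathbf w$ is typical with probability at least $1/2$ when $s$ is large.

By the left inequality, the typical tuples have at most $2^{t(a(e)+2\delta)}\le s^{a(e)}$ projections on a core edge $e$. Let $T$ be a maximal separated set of typical tuples. Every typical tuple agrees with a member of $T$ on a cover, so the right inequality gives
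$$1/2\le|T|\cdot2^{|\mathcal H|}\cdot2^{-t(\beta-2\delta)}.$$
If $\delta$ is small enough, this yields $|T|\ge s^{\beta-\epsilon}$ for all large $s$. ∎

## 4. An MPC Join Algorithm

This section proves the upper bound of Theorem 3.1. We need the following standard consequence of the Chernoff bound.

**Lemma 4.1.** *Suppose that items of weight at most $w$ and total weight at most $W$ are placed independently and uniformly into $q\le p$ bins. For any constant $b$, with probability at least $1-p^{-b}$ every bin receives weight $O(W/q+w\log p)$.*

Consider an $(m,s)$-instance satisfying (1). A *key* is a pair $(Y,y)$ of an inner attribute and a value. A tuple *carries* the key if it takes the value $y$ on $Y$. A key is *frequent* if some machine initially holds more than $m/p^2$ tuples carrying it. Each machine holds $O(m/p)$ tuples, so there are $O(p^2)$ frequent keys in total. Any other key is carried by at most $m/p$ tuples.

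**Round 1.** The shared random bits give every key an independent, uniformly random *home* machine. Each machine broadcasts its tuples of the core relations. For each key, if more than $m/p^2$ of its tuples carry the key, the machine broadcasts the key. Otherwise it sends those tuples to the key's home.

At most $m/p$ tuples are sent home per key. By Lemma 4.1, the load is $\tilde O(m/p)+O(s+p^2)=\tilde O(m/p)$. Afterwards all machines know the frequent keys, and the home of an infrequent key holds all the tuples that carry it.

**Allocating Machines.** Each machine computes the join $J$ of the core relations, and stops if $J=\emptyset$. By a common deterministic rule, it picks a maximal separated $T\subseteq J$ and forms the set of *configurations*
$$\mathcal M=\{\mathbf v[C]\mid \mathbf v\in T,\ C\text{ a cover}\}.$$
Lemma 3.2(1) gives $|\mathcal M|=O(s^\beta)=O(p^{1/3})$. Set $q=\lfloor(p/|\mathcal M|)^{1/g}\rfloor$. Every configuration receives its own $q^g$ machines, arranged in a grid with one dimension of length $q$ per link.

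**Round 2.** Fix a configuration $\boldsymbol\eta$ over a cover $C$, and fix a link. Name the link's path $X-Y-Y'-X'$ so that $X\in C$. We assign independent uniform *labels* from $\{1,\dots,q\}$ using the shared bits. Every infrequent key $(Y',y')$ gets a label. A tuple $(y,y')\in R_{\{Y,Y'\}}$ inherits the label of $(Y',y')$ if that key is infrequent, and gets its own label otherwise.

A machine in the grid of $\boldsymbol\eta$ whose coordinate for this link is $j$ receives:

- (a) the tuples of $R_{\{Y,Y'\}}$ with label $j$;
- (b) the tuples $(y',x')\in R_{\{Y',X'\}}$ for which either $(Y',y')$ is infrequent and has label $j$, or $(Y',y')$ is frequent and $x'$ occurs on $X'$ in $J$;
- (c) the tuples $(\boldsymbol\eta(X),y)\in R_{\{X,Y\}}$ for which $(Y,y)$ is frequent or is carried by a tuple in (a).

The tuples in (c) with an infrequent key are sent by the key's home, which holds all tuples carrying the key and can compute their labels. Every other tuple is sent by its original holder. Finally, each machine outputs the join of the core relations and the tuples that it received in this round.

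**Lemma 4.2.** *Under (1), the algorithm computes every $(m,s)$-instance in two rounds. For any constant $b$, its load is $\tilde O(p^{\ell^*})$ with probability at least $1-p^{-b}$.*

*Proof.* Only input tuples are joined, so every output is correct. Conversely, let $\mathbf u$ be a result tuple. Since $\mathbf u[\mathcal H]\in J$ and $T$ is maximal, $\boldsymbol\eta=\mathbf u[C]$ is a configuration for some cover $C$. In its grid, take the machine whose coordinate for each link is the label of $\mathbf u[\{Y,Y'\}]$. By (a)–(c), this machine receives all path tuples of $\mathbf u$, and therefore outputs $\mathbf u$.

An infrequent key is carried by at most $m/p\le m/q$ tuples. By Lemma 4.1 and a union bound over configurations and links, (a) and the infrequent part of (b) contain $\tilde O(m/q)$ tuples. At most $s$ values occur on $X'$ in $J$, so the frequent part of (b) has $O(sp^2)=O(m/p)$ tuples, using $\gamma\ge4$. Part (c) has at most one tuple per tuple of (a), plus $O(p^2)$. The load is thus
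$$\tilde O(m/q)=\tilde O\big(m(s^\beta/p)^{1/g}\big)=\tilde O(p^{\ell^*}).\qquad∎$$

The algorithm never needs to know $\beta$.

## 5. A Matching Lower Bound

We first build an instance on which few input tuples yield few result tuples. We then show that a machine cannot be sure of many more input tuples than the number of bits it has seen.

### 5.1. A Locally Sparse Relation

**Lemma 5.1.** *For all sufficiently large $s$ and every integer $n\ge s$, there is a bipartite graph with $n$ vertices per side and between $ns/4$ and $ns$ edges, in which every set of at most $n/s$ edges can be oriented with all out-degrees at most $\Delta=2\lceil\log(8n)\rceil$.*

*Proof.* Include each edge independently with probability $\pi=s/(2n)$. By Chebyshev's inequality, the number of edges is outside the stated range with probability at most $8/(ns)$.

Put $d=\Delta/2$. A set of $v\le1/\pi$ vertices contains at most $v^2/4$ potential edges. It therefore spans $dv$ or more edges with probability at most
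$$\left(\frac{\mathrm e\,v\pi}{4d}\right)^{dv}\le2^{-dv}.$$
There are at most $(2n)^v$ such sets, and $\sum_{v\ge1}(2n\,2^{-d})^v\le1/3$. So there is a graph with the right number of edges in which any $v$ vertices, $1\le v\le 2n/s$, span fewer than $dv$ edges.

In this graph, a non-empty set of at most $n/s$ edges touches at most $2n/s$ vertices. One of these vertices is incident to fewer than $2d$ edges of the set. Orient those edges away from it, remove them, and repeat. ∎

### 5.2. The Hard Instance

A set $K$ of path tuples *supports* a tuple $\mathbf u$ over $\mathcal V$ if $\mathbf u[e]\in K$ for every path edge $e$.

**Lemma 5.2.** *Let $\epsilon>0$, let $s$ be sufficiently large, and let $m\ge2s^2$. There is an $(m,s)$-instance $\mathcal Q^*$ with a set of at least $s^{\beta-\epsilon}(m/8)^g$ result tuples, called targets, such that any set of at most $k\le m/(2s^2)$ path tuples of $\mathcal Q^*$ supports at most $(\Delta k)^g$ targets. Here $\Delta=O(\log m)$.*

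*Proof.* Take $T$ from Lemma 3.2(2), and let each core relation be the corresponding projection of $T$. The set $D_X$ of values of $T$ on an attribute $X$ has at most $s$ elements, which we rename to integers between $1$ and $s$.

Let $n=\lfloor m/s\rfloor\ge m/(2s)$ and $[n]=\{1,\dots,n\}$. On each path $X-Y-Y'-X'$, set
$$R_{\{X,Y\}}=D_X\times[n],\qquad R_{\{Y',X'\}}=[n]\times D_{X'},$$
and let $R_{\{Y,Y'\}}$ be the graph of Lemma 5.1. All three relations have at most $m$ tuples. The targets are the result tuples $\mathbf u$ with $\mathbf u[\mathcal H]\in T$. There are at least $|T|(ns/4)^g\ge s^{\beta-\epsilon}(m/8)^g$ of them.

Let $K$ consist of at most $k\le m/(2s^2)\le n/s$ path tuples. On each path, orient $K\cap R_{\{Y,Y'\}}$ as in Lemma 5.1. We give every target $\mathbf u$ supported by $K$ a code with one entry per path.

To form an entry, look at the tail of the oriented edge $\mathbf u[\{Y,Y'\}]$. If the tail is on the side of $Y$, record the tuple $\mathbf u[\{X,Y\}]\in K$. Otherwise record $\mathbf u[\{Y',X'\}]\in K$. Then record which outgoing edge of the tail $\mathbf u$ uses. An entry has at most $k\Delta$ possible values, so there are at most $(\Delta k)^g$ codes.

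An entry determines $\mathbf u$ on $Y$, on $Y'$, and on one end of the link. The whole code thus determines $\mathbf u$ on all inner attributes and on a cover. Since $T$ is separated, it determines $\mathbf u[\mathcal H]$ as well. Distinct targets therefore have distinct codes. ∎

### 5.3. Algorithms with Arbitrary Messages

**Lemma 5.3.** *Assume (1). If a constant-round algorithm is correct and has load $O(p^\ell)$ with probability at least $1/2$ on every $(m,s)$-instance, then $\ell\ge\ell^*$.*

*Proof.* From $0<\beta\le g$ we get
$$\gamma-1<\ell^*\le\gamma-\frac2{3g}.$$
Suppose that $\ell<\ell^*$. By increasing $\ell$, we may assume that $\ell\ge\gamma-1$. Fix $\epsilon>0$ with $\ell<\ell^*-\epsilon/(3g^2)$.

Obtain a random instance $\mathcal Q$ from $\mathcal Q^*$ by deleting each path tuple independently with probability $1/(30g)$, and spread it evenly over the machines by a fixed rule. Fix the algorithm's random bits so that it succeeds, meaning that it is correct and within its load bound, with probability at least $1/2$ over $\mathcal Q$. We exclude two bad events.

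*Too many targets disappear.* A target has $3g$ path tuples, so it is lost with probability at most $1/10$. By Markov's inequality, more than half of the targets are lost with probability at most $1/5$.

*A machine vouches for too many tuples.* The *view* of a machine consists of its initial tuples and the messages that it receives, with their senders and rounds. Within the load bound, a machine has at most $2^b$ possible views, where $b=O(p^\ell\log p)$. Its output is a function of its view.

For machine $i$ and view $z$, let $K_{i,z}$ be the set of path tuples of the targets that $i$ outputs on $z$. This set does not depend on $\mathcal Q$. Put
$$k=\lceil30g\,(b+\ln(10p))\rceil=O(p^\ell\log p).$$
If $|K_{i,z}|>k$, then all of $K_{i,z}$ survives with probability at most $(1-\frac1{30g})^k\le \mathrm e^{-b}/(10p)$. By a union bound over the at most $p2^b$ pairs $(i,z)$, some such set survives entirely with probability at most $1/10$.

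Since $1/5+1/10<1/2$, there is an instance $\mathcal Q$ on which the algorithm succeeds and neither bad event occurs. All outputs on $\mathcal Q$ are correct, so for the actual view $z$ of machine $i$, all of $K_{i,z}$ survives. Hence $|K_{i,z}|\le k$.

For large $p$ we have $k\le m/(2s^2)$, because $\ell<\gamma-2/(3g)$. By Lemma 5.2, each machine outputs at most $(\Delta k)^g$ targets. At least half of the targets must be output, so
$$p\,(\Delta k)^g\ge\tfrac12\,s^{\beta-\epsilon}(m/8)^g.$$
Comparing exponents of $p$ gives $1+g\ell\ge(\beta-\epsilon)/(3g)+g\gamma$. This says that $\ell\ge\ell^*-\epsilon/(3g^2)$, a contradiction. ∎

Lemmas 4.2 and 5.3 together prove Theorem 3.1.

**Remark.** The proof is unchanged if every machine also starts with $O(p^\ell)$ words of arbitrary information about the input. Exact cardinalities and a histogram of heavy values of that size therefore do not help.

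## 6. Encoding Entropy Constraints

The definition of $\beta$ imposes upper bounds only on pairs, and lower bounds only on covers. This section shows that these two kinds of constraints can prescribe all joint entropies.

### 6.1. From Systems to Cores

A *system* on a finite non-empty set $U$ is a finite list of constraints on non-empty sets $S\subseteq U$, each of which is one of the following:

- a *ceiling* $h(S)\le a$, where $0<a\le1$;
- a *floor* $h(S)\ge d$, where $d>0$.

We require that every element of $U$ occur in a ceiling. The system is *solvable* if some $h\in\Gamma(U)$ satisfies all of its constraints.

**Lemma 6.1.** *Let $D$ be the sum of the right-hand sides of a system. One can construct a core with $\beta\le D$ such that $\beta=D$ if and only if the system is solvable. Its edges and links depend only on the sets in the constraints and on the integers $\lceil d\rceil$ of the floors. Each core edge is tied to one constraint, and its capacity is $a$ for a ceiling and $d/\lceil d\rceil$ for a floor.*

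*Proof.* The construction has two steps.

*Step 1: ceilings.* Replace each ceiling $h(S)\le a$ by a new attribute $Z$, a core edge $\{Z,X\}$ of capacity $a$ for every $X\in S$, and a new floor $h(Z)\ge a$.

These constraints force $h(Z,X)=h(Z)=a$ for all $X\in S$. Submodularity then gives $h(S)\le h(S,Z)=a$. Conversely, if $h(S)\le a$, adjoining $Z=\langle S,a-h(S)\rangle$ satisfies them. So the system is solvable if and only if some almost entropic function on the enlarged set respects the capacities and all the floors, old and new.

*Step 2: floors.* List all the floors as $h(S_j)\ge d_j$, and note that $\sum_jd_j=D$. For each $j$, create a set $W_j$ of $\lceil d_j\rceil$ new attributes, called *selectors*. Join each selector in $W_j$ to a new private neighbor by a core edge of capacity $d_j/\lceil d_j\rceil$. The links are:

- all pairs with one end in $W_i$ and the other in $W_j$, for $i\ne j$;
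- all pairs with one end in $W_j$ and the other in $S_j$.

Put $W=\bigcup_jW_j$ and $C_j=(W\setminus W_j)\cup S_j$. The set $W$ and all the sets $C_j$ are covers. A cover that omits a selector of $W_j$ must contain everything linked to that selector, namely $C_j$. Thus every cover contains $W$ or some $C_j$.

A feasible $h$ has $h(W_j)\le d_j$, and hence
$$h(W)\le D,\qquad h(C_j)\le D-d_j+h(S_j).\tag{2}$$
The first inequality gives $\beta\le D$. If $\beta=D$, the second shows that an optimal $h$ satisfies every floor, so the system is solvable.

Conversely, take a solution of the constraints left by Step 1. Adjoin each selector of $W_j$ as $\langle\emptyset,d_j/\lceil d_j\rceil\rangle$, and each private neighbor as $\langle\emptyset,0\rangle$. The resulting function is feasible and satisfies (2) with equality. It is therefore at least $D$ on every cover, and $\beta=D$. ∎

### 6.2. Two Sizes

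To make all capacities equal, we need a system whose ceilings are all $1$ and whose floors are integers.

**Lemma 6.2.** *Given $f:2^V\to\mathbb Z_{\ge0}$ with $f(\emptyset)=0$, one can construct a system, with every ceiling equal to $1$ and every floor equal to $1$ or $2$, that is solvable if and only if $f\in\Gamma(V)$.*

*Proof.* Let $r=1+\max_Sf(S)$. Add to $V$ the *units* $N_1,\dots,N_{2r}$, and write $P_i=\{N_1,\dots,N_i\}$, with $P_0=\emptyset$. Impose
$$h(P)\le1\ \text{ for every set $P$ of $r$ units},\qquad h(P_{2r})\ge2.\tag{3}$$
For every non-empty $S\subseteq V$, add two elements $A_S$ and $B_S$, and impose
$$h(S\cup P_{r-f(S)})\ge1,\tag{4}$$
$$h(S,A_S)\le1,\qquad h(S,B_S)\le1,\qquad h\big(S\cup\{A_S,B_S\}\cup P_{f(S)}\big)\ge2.\tag{5}$$

Suppose that $f\in\Gamma(V)$. Start from $f/r$. Adjoin every unit as $\langle\emptyset,1/r\rangle$, and both $A_S$ and $B_S$ as $\langle\emptyset,1-f(S)/r\rangle$. Then (3)–(5) all hold with equality.

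Conversely, let $h$ be a solution. We first show that every unit has entropy $1/r$. Let $P$ be a set of $r$ units, and let $\bar P$ consist of the other $r$. By (3) and subadditivity, $h(P)=h(\bar P)=1$. For $N\in\bar P$, submodularity gives $h(P,N)+h(\bar P)\ge2+h(N)$, so
$$h(P,N)-h(P)=h(N).$$
By submodularity again, the same equality holds with any subset of $P$ in place of $P$. Any set of fewer than $r$ units that avoids $N$ lies in some such $P$. Hence $h$ is additive on sets of at most $r$ units. The entropies of any $r$ units thus sum to $1$. Exchanging one unit for another shows that they are all equal, so each is $1/r$.

Now (4) gives $h(S)\ge f(S)/r$. From (5) and submodularity,
$$2\le h(S,A_S)+h(S,B_S)-h(S)+\frac{f(S)}r\le2-h(S)+\frac{f(S)}r.$$
So $h(S)=f(S)/r$ for all $S\subseteq V$, and $f\in\Gamma(V)$. ∎

**Proof of Theorem 1.1.** Let $f:2^V\to\mathbb Z$ be given. If $f$ has a negative value or $f(\emptyset)\ne0$, then $f\notin\Gamma(V)$. Otherwise, apply Lemma 6.2 and then Lemma 6.1. All capacities of the resulting core are $1$, so the profile of Theorem 3.1 takes only the values $\sigma=1/(3g)$ and $\gamma$. Set
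$$\ell=\gamma-\frac1g+\frac D{3g^2}.$$
By Theorem 3.1, $\mathrm{opt}(\mathcal G,c)\le\ell$, with equality if and only if $f\in\Gamma(V)$. This remains true for any fixed number of rounds that is at least two. A decision procedure would therefore contradict Theorem 2.1. ∎

**Proof of Corollary 1.3.** Take the graph just constructed, with $\gamma=4$. Color its core edges red and its path edges blue. It suffices to show that enumerating this pattern also has exponent $\ell^*$.

For the upper bound, give each pattern edge the relation formed by all host edges of its color, in both orientations. This is a $(2p^4,2p^\sigma)$-instance, and the copies of the pattern come from the result tuples whose values are all distinct. Lemma 4.2 applies.

For the lower bound, take any $(m,s)$-instance with $m=p^4/(3g)$ and $s=p^\sigma/|\mathcal E_0|$, and tag each value with its attribute. The tuples then form a colored host within the allowed sizes. A tuple $\mathbf u$ is in the result exactly when $\{\mathbf u[e]\mid e\in\mathcal E\}$ is the edge set of a copy of the pattern in this host. An enumeration algorithm thus computes the join, and Lemma 5.3 applies. ∎

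### 6.3. A Fixed Graph

**Proof of Theorem 1.2.** Let $|V|=4$, and identify a function vanishing on $\emptyset$ with a point of $\mathbb R^{15}$. For $f\in(0,1]^{15}$, form the system with the ceiling $h(S)\le f(S)$ and the floor $h(S)\ge f(S)$ for every non-empty $S\subseteq V$. It is solvable exactly when $f\in\Gamma(V)$.

Apply Lemma 6.1, and then Theorem 3.1 with $\gamma=4$. Since $\lceil f(S)\rceil=1$, neither the graph $\mathcal G$ nor $g$ depends on $f$. The profile $c_f$ is an affine function of $f$. We obtain
$$\Gamma(V)\cap(0,1]^{15}=\Big\{f\in(0,1]^{15}\ \Big|\ \mathrm{opt}(\mathcal G,c_f)=4-\frac1g+\frac2{3g^2}\sum_Sf(S)\Big\}.\tag{6}$$

Suppose that $\mathrm{opt}(\mathcal G,\cdot)$ is piecewise linear on the profiles with largest value $4$. Then the closure of the set (6) is a finite union of polytopes. This closure is $\Gamma(V)\cap[0,1]^{15}$, because the all-ones vector is entropic and $\Gamma(V)$ is closed and convex. Being convex, the closure is the convex hull of finitely many points. These points generate the cone $\Gamma(V)$, contradicting Theorem 2.2. ∎

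**Remark.** Equation (6) has an analogue for every finite $V$. It also shows that $\Gamma(V)$ is semialgebraic whenever the load exponent of the corresponding graph is. Results on the non-semialgebraicity of the entropy region, such as the recent preprint [RS26], therefore transfer to load exponents.

## 7. Concluding Remarks

The optimal load exponent of a binary join is given by a linear program when all relations have the same size bound, and it cannot be computed exactly once two bounds are allowed. We close with two remarks.

- **External memory.** The same phenomenon occurs on one machine. Let the memory hold $M$ tuples, let an I/O move one indivisible tuple, and require all input tuples of a result to be in memory when it is emitted. For a core with unit capacities, take $m=M^2$ and $s=M^{1/(2|\mathcal H|)}$. The optimal worst-case I/O cost on $(m,s)$-instances then has exponent $g+1+\beta/(2|\mathcal H|)$ in $M$. By Section 6.2, it is undecidable whether this exponent equals a given rational.

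  For the lower bound, any $M$ consecutive I/Os see at most $2M$ tuples, so by Lemma 5.2 they emit at most $(2\Delta M)^g$ targets. Hence $\Omega(s^{\beta-\epsilon}M^{g+1}/\Delta^g)$ I/Os are necessary.

  For the upper bound, the core result $J$ has at most $\sqrt M$ tuples, so $J$ and $\mathcal M$ can be computed in memory. Take a configuration $\boldsymbol\eta$ and a path whose end $X$ it fixes. By sorting, attach to each $(y,y')$ its partner $(\boldsymbol\eta(X),y)$, and discard it if there is none. Also discard each $(y',x')$ whose $x'$ does not occur on $X'$ in $J$. Sort the two remaining lists together by $y'$, with the tuples $(y',x')$ first among ties. Cut the result into $O(M)$ chunks, each filling a small constant fraction of memory, and add to each chunk the at most $s$ tuples $(y',x')$ that match its first $y'$. Loading every combination of one chunk per path, for every configuration, emits the result with $\tilde O(s^\beta M^{g+1})$ I/Os.

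- **Limits of the result.** Theorem 1.1 concerns the exact exponent, and it does not rule out approximating the exponent to a prescribed accuracy. The graph and $\sigma$ are part of the input, the graphs have cycles, and the small relations have at most $p^{1/3}$ tuples. The reduction says nothing about tree-shaped queries, or about profiles in which every relation is much larger than $p$.
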